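# A sharp upper bound on the median significance of Poisson searches from the Asimov data set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sensitivity of a search for new physics is commonly quoted as the Asimov significance $Z_{\rm A}$, a large-sample approximation to the median significance. We ask how far the true median can exceed it when no approximation is made. For independent Poisson counts, with any number of bins and nuisance parameters, we prove that the median significance of every valid $p$-value is at most $Z_{\rm A}/\sqrt{\ln 2}\approx1.2011\,Z_{\rm A}$. The constant cannot be improved. For median significances of five or more we find the smallest possible $Z_{\rm A}$ exactly. It is attained by a single bin containing $\ln2$ expected events. In particular, a median discovery at $5\sigma$ requires $Z_{\rm A}>4.357$.

## 1 Introduction

A planned search in particle physics is usually judged by the median significance it would obtain if the signal were present. Following Cowan, Cranmer, Gross and Vitells [1], one estimates this by evaluating the profile likelihood ratio on the Asimov data set, in which each count equals its expectation value. The justification for the resulting number $Z_{\rm A}$ is asymptotic, yet it is often applied where few events are expected.

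Suppose that $Z_{\rm A}$ falls short of the discovery threshold. One may hope that an exact treatment of the small counts, or a better test statistic, would make up the difference. In this paper we determine how much can be gained in this way. The answer holds uniformly over all Poisson models, so that $Z_{\rm A}$ provides a rigorous limit on the sensitivity of every valid analysis of the data.

The accuracy of $Z_{\rm A}$ has been studied for counting experiments. Bhattiprolu, Martin and Wells [2] found that it lies near the upper edge of the sawtooth traced by the exact median, and noted that at vanishing background the median jumps at $\ln 2$ signal events. Canonero and Cowan [3] gave higher-order corrections. To our knowledge, the best previous bound valid for all Poisson models is the data-processing inequality for relative entropy [4]. For a median significance $z>0$ it reads

$$Z_{\rm A}^2\ \ge\ -\ln\left[4\Phi(z)\Phi(-z)\right],\tag{1}$$

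where $\Phi$ is the standard Gaussian cumulative distribution. This is attained by an experiment with two outcomes, and allows $z/Z_{\rm A}$ to approach $\sqrt2$. The results below are the sharp replacements for Poisson data.

The constant $\ln2$ is related to Samuels' conjecture [5], recently proved by Ling [6] and refined by Han and Nie [7]. That theorem implies that the median of a nonnegative compound Poisson variable is at most its mean divided by $\ln2$. It does not settle our problem, because a log-likelihood ratio takes both signs, and the size of a test depends on more than the position of its threshold. We do not use these results, but Sec. 3.1 shares with Ref. [6] the idea of exploiting the mean and the nonnegative variance of a sum conditioned to lie below a threshold.

In Sec. 2 the problem is formulated and the results are stated. Section 3 derives exact relations obeyed by the most powerful test, and Sec. 4 uses them to prove the bounds. Examples are given in Sec. 5 and conclusions in Sec. 6.

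## 2 Formalism of the bound

### 2.1 The Asimov significance as a divergence

Let $\mathbf n=(n_1,\dots,n_N)$ be independent Poisson counts, including those of all control measurements. Their means are $\nu_i$ under the assumed signal model, and $\beta_i(\boldsymbol\theta)$ under the background-only hypothesis. The dependence on the nuisance parameters $\boldsymbol\theta$ is arbitrary. The Asimov data are $n_i=\nu_i$, and the discovery statistic of Ref. [1] evaluated on them is

$$Z_{\rm A}^2=q_{0,\rm A}=2\inf_{\boldsymbol\theta}D\big(\boldsymbol\nu\,\|\,\boldsymbol\beta(\boldsymbol\theta)\big),\qquad D(\boldsymbol\nu\|\boldsymbol\beta)=\sum_i\Big(\nu_i\ln\frac{\nu_i}{\beta_i}-\nu_i+\beta_i\Big).\tag{2}$$

A $p$-value, possibly randomized, is called *valid* if under the background-only hypothesis $\mathrm{Prob}(p\le\alpha)\le\alpha$ for every $\alpha$ and $\boldsymbol\theta$. Its significance is $Z=\Phi^{-1}(1-p)$. The asymptotic formula $Z=\sqrt{q_0}$ need not be valid in this sense.

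We say that a search *reaches median significance* $z$ if some valid $p$-value gives $Z\ge z$ with probability at least $1/2$ under $\boldsymbol\nu$.

### 2.2 Limits on the median significance

Throughout we write $\ell=\ln2$, and for $z>0$ we define

$$b_z=-\ln\Phi(z),\qquad Z_*(z)=\sqrt{2\big[\ell\ln(\ell/b_z)-\ell+b_z\big]}\,.\tag{3}$$

**Theorem 1.** *If a Poisson search reaches median significance $z>0$, then $Z_{\rm A}\ge z\sqrt{\ln2}$. The constant is the best possible.*

**Theorem 2.** *If a Poisson search reaches median significance $z\ge5$, then $Z_{\rm A}\ge Z_*(z)$. Equality is attained for every such $z$.*

Sharpness is shown in Sec. 5.1. The proofs of the inequalities occupy Secs. 3 and 4.

### 2.3 Reduction to two simple hypotheses

Because validity holds for every $\boldsymbol\theta$, it suffices to bound $D$ for each fixed $\boldsymbol\beta$. We may take all means to be positive (Sec. 4.4). Let $P$ and $Q$ be the distributions with means $\boldsymbol\nu$ and $\boldsymbol\beta$, and put

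$$w_i=\ln(\nu_i/\beta_i),\qquad\psi(w)=w-1+e^{-w},\qquad j(w)=w(1-e^{-w}).$$

We need the three sums

$$D=\sum_i\nu_i\psi(w_i),\qquad J=\sum_i\nu_ij(w_i),\qquad V=\sum_i\nu_iw_i^2.\tag{4}$$

The log-likelihood ratio $Y=\ln(dP/dQ)=\sum_i(w_in_i-\nu_i+\beta_i)$ has mean $D$ and variance $V$ under $P$, and mean $D-J$ under $Q$.

A test is a function $\phi(\mathbf n)\in[0,1]$, with power $E_P\phi$ and size $\alpha=E_Q\phi$. We set $b=-\ln(1-\alpha)$. For every test of power exactly $1/2$ we will prove

$$b\ \ge\ -\ln\Phi\big(\sqrt{2D/\ell}\big),\tag{5}$$

$$b\le\ell e^{-t}\ \text{ with }\ t\ge14.5\quad\Longrightarrow\quad D\ge\ell\,\psi(t).\tag{6}$$

If a search reaches median significance $z$, a constant multiple of the indicator of $Z\ge z$ has power $1/2$ and $b\le b_z$. Theorem 1 then follows from Eq. (5). Theorem 2 follows from Eq. (6) with $t=\ln(\ell/b_z)$, which exceeds $14.69$ for $z\ge5$.

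## 3 Exact relations for the most powerful test

### 3.1 Interpolation between the hypotheses

Let $\phi$ be a Neyman–Pearson test, equal to $1$ above some threshold in $Y$ and to $0$ below it. Suppose that it has power $1/2$ and size $\alpha<1/2$. Let $P_\eta$ have Poisson means $\nu_ie^{\eta w_i}$, so that $P_0=P$ and $P_{-1}=Q$. Define

$$\Lambda(\eta)=-\ln\left(1-E_\eta\phi\right),\qquad h(\eta)=\Lambda'(\eta).$$

Thus $\Lambda(0)=\ell$ and $\Lambda(-1)=b$. We also write $\delta=\ell-b$ and $S=D+\delta$, and introduce

$$f(a)=\frac{a}{1-e^{-a}},\qquad g(a)=f(a)e^{-a}=f(a)-a,\qquad G(a)=\ln g(a)+\delta f(a).$$

The function $f$ is positive and convex, with $f(0)=1$, $f'(0)=1/2$ and $0<f'<1$. Let $\tau>0$ be the solution of $\delta f(\tau)=S$.

**Lemma 1.** *The function $G$ is decreasing, and there is a real number $a\le\tau$ such that*

$$h(-1)\ \ge\ \delta\,g(\tau)\,e^{G(a)-G(\tau)},\qquad V\ \ge\ \delta\,af(a).\tag{7}$$

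*In particular $h(-1)>Se^{-S/\delta}$.*

*Proof.* Put $K(\eta)=\ln E_Pe^{\eta Y}$ and $K_\phi(\eta)=\ln E_P[(1-\phi)e^{\eta Y}]$. Both are convex, and $\Lambda=K-K_\phi$.

The derivative of $E\phi$ with respect to the $i$th Poisson mean is $E[\phi(\mathbf n+\mathbf e_i)-\phi(\mathbf n)]$, where $\mathbf e_i$ adds one event to bin $i$. Hence $h=Me^{-K_\phi}$, with

$$M(\eta)=\sum_i\nu_i\,E_P\Big[w_i\big(\phi(\mathbf n+\mathbf e_i)-\phi(\mathbf n)\big)\,e^{\eta(Y+w_i)}\Big].\tag{8}$$

For a Neyman–Pearson test every term is nonnegative, whatever the sign of $w_i$. They do not all vanish, since $\delta>0$. Therefore $\ln M$ is convex.

Set $m=h(0)$ and

$$\Delta=K_\phi(-1)-K_\phi(0)+K_\phi'(0)\ge0,\qquad a=\ln\frac{M(0)}{M(-1)}-K_\phi'(0).$$

Since $K(0)=K(-1)=0$ and $K'(0)=D$, we have

$$m=S-\Delta,\qquad h(-1)=me^{-a-\Delta}=me^{m-S-a}.\tag{9}$$

Bounding $\ln M$ by its chord on $[-1,0]$, and $K_\phi$ by its tangent at $0$, gives

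$$h(\eta)\le me^{a\eta},\qquad-1\le\eta\le0.\tag{10}$$

Integration yields $\delta f(a)\le m\le S$, and so $a\le\tau$. Inserting $m\ge\delta f(a)$ in Eq. (9) gives the first inequality of Eq. (7).

Equation (10) is an equality at $\eta=0$, so $ma\le h'(0)=V-K_\phi''(0)\le V$. This gives the second inequality for $a>0$; for $a\le0$ it is trivial.

It remains to check that

$$-G'(a)=\frac{f(a)-1}{a}-\delta f'(a)\tag{11}$$

is positive, where $\delta\le\ell$. For $a\le0$ convexity makes the first term at least $f'(a)$. For $a>0$ both that term and $f'$ increase. On the intervals $[0,1.3]$, $[1.3,2.7]$ and $[2.7,\infty)$ the first term is at least $0.5$, $0.605$ and $0.701$, while $\ell f'$ is at most $0.489$, $0.599$ and $0.694$.

Thus $G$ decreases, and $h(-1)\ge\delta g(\tau)=Se^{-\tau}>Se^{-S/\delta}$. ∎

### 3.2 The least favourable background

To prove a bound of the form $b\ge B(D)$, we examine the background that would violate it most strongly. Let $B:[0,\infty)\to(0,\ell]$ tend to zero at infinity. Suppose it is the minimum of at most two continuous functions, each having a continuous negative derivative on $(0,\infty)$.

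**Lemma 2.** *Suppose that $b<B(D)$ for some pair $P,Q$ and some test of power $1/2$. Then there is such a violation with $D>0$ and a Neyman–Pearson test, for which*

$$h(-1)=J/u,\qquad1-k\le e^{w_i}\le1+u\quad\text{for all }i.\tag{12}$$

*Here $k=u\alpha/(1-\alpha)$, and $u>0$ is such that $-1/u$ lies in the closed interval between the one-sided derivatives of $B$ at $D$.*

*Proof.* Keep $\boldsymbol\nu$ fixed and minimize $b-B(D)$ over $\boldsymbol\beta$ and over tests of power $1/2$. Where this objective is below a fixed negative number, $D$ is bounded, so $\boldsymbol\beta$ lies in a compact subset of $(0,\infty)^N$. The set of tests is compact under pointwise convergence, and the objective is jointly continuous. A minimizer therefore exists.

At the minimizer $D>0$, since $D=0$ gives $b=\ell$. The test has the least size for its power, so it is a Neyman–Pearson test.

Now vary $\boldsymbol\beta$ with $\phi$ fixed. The objective is the maximum of at most two smooth functions, so a convex combination of their active gradients vanishes. As $\partial D/\partial\beta_i=1-e^{w_i}$, this reads

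$$u\,\frac{\partial b}{\partial\beta_i}=e^{w_i}-1.$$

Multiplying by $\beta_iw_i$ and summing gives $uh(-1)=J$. Finally, $\partial\alpha/\partial\beta_i=E_Q[\phi(\mathbf n+\mathbf e_i)-\phi(\mathbf n)]$ lies in $[-\alpha,1-\alpha]$, which gives the bounds on $e^{w_i}$. ∎

### 3.3 Tests of low significance

For small $z$ we use a different property of Poisson data: the characteristic function of $Y$ stays away from zero, whereas that of a fair two-valued variable does not.

**Lemma 3.** *If a test has power $1/2$ and size $\alpha=\Phi(-z)$ with $0<z\le2$, then $D\ge\ell z^2/2$.*

*Proof.* Include the randomization in the sample space. Let $Y_0$ equal $-\ln(2\alpha)$ when the test rejects and $-\ln(2-2\alpha)$ otherwise, and put $R=Y-Y_0$. With expectations under $P$,

$$E[e^{-R}\mid Y_0]=1,\qquad E\psi(R)=D-d,\qquad d=EY_0=-\tfrac12\ln[4\alpha(1-\alpha)].$$

Write $2s=\ln[(1-\alpha)/\alpha]$, so that $d=\ln\cosh s$. For $\omega=\pi/(2s)$ we have $Ee^{i\omega Y_0}=0$.

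The function $r(x)=e^{i\omega x}-1-i\omega(1-e^{-x})$ satisfies

$$r(x)=(i\omega-\omega^2)\int_0^x(1-e^{y-x})\,e^{i\omega y}\,dy,$$

so $|r|\le C\psi$ with $C=\omega\sqrt{1+\omega^2}$. The characteristic function of $Y$ can be written in two ways,

$$Ee^{i\omega Y}=\exp\sum_i\nu_ir(w_i)=E\big[e^{i\omega Y_0}r(R)\big].$$

Taking absolute values gives

$$e^{-CD}\le C(D-d).\tag{13}$$

We next bound $Cd$. With $c_n=(n-\frac12)\pi$ one has $d=\sum_{n\ge1}\ln(1+s^2/c_n^2)$, $\sum_{n\ge1}c_n^{-2}=1/2$ and $C=c_1\sqrt{s^2+c_1^2}/s^2$. Use $\ln(1+x)\le x/\sqrt{1+x}$ for $n=1$ and $\ln(1+x)\le x$ for the other terms. Since $s<1.8801$ for $z\le2$,

$$Cd\le1+\frac\pi2\Big(\frac12-\frac4{\pi^2}\Big)\sqrt{s^2+\pi^2/4}<1.365.$$

The quantity $4\alpha(1-\alpha)$ is the probability that a standard Gaussian pair falls outside $[-z,z]^2$. In polar coordinates this gives the classical formula (cf. [8])

$$e^{-2d}=\frac4\pi\int_0^{\pi/4}\exp\Big(-\frac{z^2}{2\cos^2\vartheta}\Big)\,d\vartheta.$$

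Hence $d$ is concave in $z^2$. It vanishes at $z=0$ and exceeds $1.2099$ at $z=2$, so $\ell z^2/2\le1.1458\,d$.

If $D<\ell z^2/2$, it follows that

$$C(D-d)e^{CD}<0.1458\times1.365\times e^{1.1458\times1.365}<0.96,$$

contradicting Eq. (13). ∎

## 4 Bounds on the experimental sensitivity

### 4.1 The bound for all significances

We now prove Eq. (5). Suppose it fails, and apply Lemma 2 with $B(D)=b_z$, where $z=\sqrt{2D/\ell}$. The resulting test has $\alpha<\alpha_z=\Phi(-z)$.

If $z<2$, mixing it with the constant test $1/2$ gives a test of power $1/2$ and size $\Phi(-z')$ for some $z<z'\le2$. This contradicts Lemma 3, so $z\ge2$.

Let $H(z)=\Phi'(z)/\Phi(-z)$. Laplace's continued fraction [9] gives

$$z+\frac{z}{z^2+2}<H<z+\frac1z.\tag{14}$$

Differentiating $B$ gives $u=\ell z\Phi(z)/\Phi'(z)$, and so $k<\ell z/H<1$.

By Jensen's inequality $E_Q[\phi Y]\le\alpha\ln[1/(2\alpha)]$. Therefore

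$$(1-\alpha)\,h(-1)=\mathrm{cov}_Q[\phi,Y]\le\alpha\Big(\ln\frac1{2\alpha}-D+J\Big).$$

Substituting $J=uh(-1)$ and using Lemma 1, we obtain

$$(D+\delta)\,e^{-1-D/\delta}\ <\ h(-1)\ \le\ \frac{\alpha\,\big(\ln[1/(2\alpha)]-D\big)}{(1-\alpha)(1-k)}.\tag{15}$$

At fixed $D$ and $u$ the left side decreases with $\alpha$. The right side increases with $\alpha$ on $(0,\alpha_z]$, because $\ln[1/(2\alpha_z)]-D$ increases with $z$ and exceeds $1.7$ at $z=2$. The left side is thus also smaller than the right side at $\alpha=\alpha_z$.

With $\delta_z=\ell-b_z$, this says that $F_1F_2F_3>1$, where

$$F_1=\frac1{\sqrt{2\pi}\,(H-\ell z)},\qquad F_2=\frac{\ln[1/(2\alpha_z)]-D}{D+\ell},\qquad F_3=\frac{e\,(D+\ell)}{(D+\delta_z)(1-\alpha_z)}\exp\frac{Db_z}{\ell\delta_z}.$$

Each factor decreases for $z\ge2$:

- For $F_1$, Eq. (14) gives $H'=H(H-z)>7/9>\ell$.
- For $F_2$, write $\ell F_2=1-\ell+U/(1+z^2/2)$ with $U=\ln(\sqrt{\pi/2}\,H)-1+\ell$. Then $U\ge U(2)>3/4$ and $U'=H-z<1/z$, so $U'(1+z^2/2)<3z/4<zU$.
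- For $F_3$, the inequality $b_z\le\alpha_z/(1-\alpha_z)$ gives $(\ln b_z)'\le-H<-z$. Hence both $b_z$ and $Db_z$ decrease.

At $z=2$ one has $\alpha_z=0.0227501$, $b_z=0.0230129$ and $H=2.373216$. These give $F_1<0.4043$, $F_2<0.8194$ and $F_3<3.013$, so the product is below $0.999$. This contradiction proves Eq. (5). ∎

### 4.2 The exact bound at the discovery threshold and above

To prove Eq. (6), parametrize the divergence by $D=\ell\psi(t)$ with $t\ge0$. Let $D_0=\ell\psi(14.5)$ and $b_0=\ell e^{-14.5}$. We will show that

$$b\ \ge\ B(D)=\min\Big\{\ell e^{-t},\ b_0\,e^{(D_0-D)/0.8}\Big\}.\tag{16}$$

The first entry has derivative $-1/(e^t-1)$ with respect to $D$. It is the smaller entry exactly when $D>D_0$, and the two agree at $D_0$. Since $B$ is strictly decreasing, Eq. (16) implies Eq. (6).

Suppose that Eq. (16) fails, and take the violation supplied by Lemma 2. We will obtain incompatible lower and upper bounds on $J$.

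**Range of the parameters.** With $z=\sqrt{2D/\ell}$, the function $\ln\Phi(-z)+D/0.8$ decreases with $D$, because $H>z$. At $z=3.6$ we have

$$\Phi(-z)>1.59\times10^{-4},\qquad b_0e^{(D_0-D)/0.8}<1.54\times10^{-4}.$$

Equation (5) therefore excludes $z\le3.6$. It follows that $t>7.479$ and $B(D)<1.54\times10^{-4}$.

In all cases $uB(D)\le0.8$, so $k=u(e^b-1)<0.8001$. Putting $W=\ln(1+u)$, Eq. (12) gives

$$-1.61\le w_i\le W.\tag{17}$$

If $t\ge14.5$, then $u\ge e^t-1$ and $W\ge t$. If $t<14.5$, then $u=0.8/B(D)$ and $D_0-D\le\ell(14.5-t)$, so

$$W-t>0.1433+0.1335\,(14.5-t)>0.15\,(14.5-t).$$

In both cases $W>8.5$.

Next, $f(\tau)=1+D/\delta$ with $\ell(1-e^{-t})<\delta\le\ell$. Since $f(t)=1+\psi(t)/(1-e^{-t})$, this gives $7.4<\tau<t$. Define

$$\gamma=W-\tau,\qquad\bar\tau=\max(\tau,14.5),\qquad c=(1-\ell)\bar\tau>4.449.$$

We have shown that $\gamma>0$ and $\gamma\ge0.15\,(\bar\tau-\tau)$.

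**A lower bound on $J$.** Write the number $a$ of Lemma 1 as $a=(1-x)\tau$, with $x\ge0$. Since $J=uh(-1)$ and $u\ge e^\gamma(e^\tau-1)$, Eq. (7) gives

$$J\ge\delta\tau\,e^{\gamma+G(a)-G(\tau)}.$$

For positive arguments Eq. (11) implies $-G'(a)\ge1-\ell-1/a$. For $x\le0.4$, therefore,

$$G(a)-G(\tau)\ge(1-\ell)\tau x+\ln(1-x)\ge cx-0.82\,\gamma+\ln(1-x).$$

Using $e^{cx}\ge1+cx+c^2x^2/2$ and $c(1-x)>2$, we find

$$\frac J{\delta\tau}\ \ge\ e^{0.18\gamma}(1-x)e^{cx}\ \ge\ (1+0.18\,\gamma)\big(1+(c-1)x\big),\qquad x\le0.4.\tag{18}$$

Because $G$ decreases, it also follows that

$$\frac J{\delta\tau}\ \ge\ 0.6\,e^{0.4c}>3.5,\qquad x>0.4.\tag{19}$$

**An upper bound on $J$.** Consider the function

$$\chi(w)=\frac{2.9\,\psi(w)-j(w)}{w^2}=\frac{1.9w-2.9+(2.9+w)e^{-w}}{w^2}.$$

For $w\ge7.4$ we have

$$0<-w\chi'(w)=\frac{1.9}w-\frac{5.8}{w^2}+e^{-w}\Big(1+\frac{3.9}w+\frac{5.8}{w^2}\Big)<0.157.\tag{20}$$

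Hence $0<\chi(W)\le\chi(8.5)<0.184$, whereas $\chi(0)=0.45$ and $\chi(-1.61)>0.190$.

The function $w^2[\chi(w)-\chi(W)]$ has third derivative $(0.1-w)e^{-w}$, so it has at most four real zeros, counted with multiplicity. It has a double zero at $0$ and a zero at $W$. It has another below $-1.61$, because it tends to $-\infty$ as $w\to-\infty$. It is therefore nonnegative on $[-1.61,W]$.

Summing over the bins, with Eq. (17), gives

$$J\le2.9\,D-\chi(W)\,V.\tag{21}$$

Since $D=\delta(f(\tau)-1)<\delta\tau$, this is incompatible with Eq. (19). Thus $x\le0.4$.

We now insert in Eq. (21) the identity $2.9D=\delta\tau\,[1+f(\tau)\chi(\tau)]$. We also insert

$$V\ge\delta af(a)\ge\delta\tau f(\tau)(1-x)^2,$$

which follows from Eq. (7) because $f(a)/a$ decreases for $a>0$. The result is

$$\frac J{\delta\tau}\le1+f(\tau)\big[\chi(\tau)-\chi(W)\big]+2x\,f(\tau)\chi(\tau).$$

By Eq. (20) and $f(\tau)<1.001\,\tau$, the middle term is at most $0.16\,\gamma$. For the last term, $g(\tau)<0.005$ gives

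$$2f(\tau)\chi(\tau)=3.8-\frac{5.8\,(1-g(\tau))}{\tau}\le3.8-\frac{5.76}{\bar\tau}<c-1.$$

The final inequality holds at $\bar\tau=14.5$, where $3.403<3.449$, and its right side grows faster than its left side thereafter. Hence

$$\frac J{\delta\tau}\le1+0.16\,\gamma+(c-1)x.$$

As $\gamma>0$, this contradicts Eq. (18). Equations (16) and (6) are proved. ∎

### 4.3 Quantiles above the median (error bands)

The exact bound extends to the upper edges of the error bands.

**Corollary.** *Suppose that a valid $p$-value in a Poisson search gives $Z\ge z$ with probability $1-e^{-\kappa}\le1/2$, and that $\kappa\ge e^{14.5}b_z$. Then*

$$Z_{\rm A}^2\ge2\big[\kappa\ln(\kappa/b_z)-\kappa+b_z\big].\tag{22}$$

*Equality holds for one bin with background $b_z$ and total mean $\kappa$.*

*Proof.* Put $t=\ln(\kappa/b_z)$. Append an independent bin with mean $\ell-\kappa$ under $P$ and $(\ell-\kappa)e^{-t}$ under $Q$. Reject if $Z\ge z$ or if the new bin is occupied. This test has power $1/2$ and $b\le\ell e^{-t}$. Equation (6) gives $D+(\ell-\kappa)\psi(t)\ge\ell\psi(t)$, which is Eq. (22). In the one-bin experiment $Z\ge z$ exactly when $n\ge1$, and Eq. (2) gives equality. ∎

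### 4.4 Empty bins, unbinned data and Gaussian constraints

Equations (5) and (16) have the form $b\ge B(D)$ with $B$ continuous and decreasing. They therefore pass to limits, since a power that tends to $1/2$ can be corrected by mixing with a constant test. This covers three further cases.

*Vanishing means.* If $\beta_i=0<\nu_i$, then $D=\infty$ and there is nothing to prove. Otherwise replace the zero means by $\epsilon$ and let $\epsilon\to0$.

*Unbinned data.* For Poisson processes of finite intensity on a Euclidean space, take the conditional expectation of the test under $(P+Q)/2$ given successively finer binnings. Power and size converge by the martingale convergence theorem, and binning does not increase $D$.

*Gaussian measurements.* Independent Gaussian measurements with a fixed nonsingular covariance reduce, by sufficiency, to one unit-variance variable with mean $0$ under $Q$ and some mean $\xi$ under $P$. Approximate the test by one that is continuous in this variable. Then replace the variable by a standardized Poisson count with means $n$ and $n+\xi\sqrt n$, whose divergence tends to $\xi^2/2$ as $n\to\infty$.

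## 5 Examples

### 5.1 Counting experiment

Consider a single bin with known background $b_z$ and signal $\ell-b_z$. At least one event is seen with probability exactly $1/2$, and its $p$-value is then at most $1-e^{-b_z}=\Phi(-z)$. The experiment thus reaches median significance $z$, and Eq. (2) gives $Z_{\rm A}=Z_*(z)$. (An arbitrarily small increase of the signal removes any ambiguity in the definition of the median.)

This proves that Theorem 2 is attained. Since $\ln(1/b_z)\sim z^2/2$, we also have $Z_*(z)/z\to\sqrt{\ln2}$, so the constant of Theorem 1 is optimal.

The table compares the lower bounds on $Z_{\rm A}$, rounded to three decimals. For $z\ge5$ the last column is the exact minimum over all Poisson searches.

| Median significance $z$ | Eq. (1) | Theorem 1 | One bin, $Z_*(z)$ |
|---|---|---|---|
| 3 | 2.285 | 2.498 | 2.696 |
| 5 | 3.698 | 4.163 | 4.358 |
| 6 | 4.399 | 4.995 | 5.182 |
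| 10 | 7.200 | 8.326 | 8.479 |

When $q_{0,\rm A}$ is proportional to the luminosity, no valid analysis can reach a median of $5\sigma$ with less than $75.9\%$ of the luminosity predicted by the Asimov data set.

The error bands can depart much further from their asymptotic positions. One bin with total mean $\kappa=0.1728$ and background $b_{5.3}=5.8\times10^{-8}$ has $Z_{\rm A}=2.19$. It nevertheless gives $Z\ge5.3$ with probability $15.9\%$, whereas the asymptotic $+1\sigma$ edge is $Z_{\rm A}+1=3.19$. By Eq. (22), no Poisson search achieves this with a smaller $Z_{\rm A}$.

### 5.2 Upper limits

The weights $w_i$ were allowed to have either sign, so the roles of the hypotheses can be exchanged. Suppose that an upper limit with at least $95\%$ coverage falls below $\mu$ in at least half of background-only experiments. Equation (5) then gives

$$q_{\mu,\rm A}\ge\ell\,[\Phi^{-1}(0.95)]^2>1.875$$

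at any sample size. The asymptotic requirement is $q_{\mu,\rm A}\ge2.706$.

## 6 Conclusions

For Poisson data the Asimov significance limits the true sensitivity at every sample size. No valid $p$-value has median significance above $Z_{\rm A}/\sqrt{\ln2}$, whatever the binning and the nuisance parameters, and the constant is optimal. From $5\sigma$ upward, the smallest $Z_{\rm A}$ that can give a specified median significance is that of one bin with $\ln2$ expected events.

The bounds are one-sided. With fewer than $\ln2$ expected events and a vanishing background, $Z_{\rm A}$ becomes arbitrarily large while the median experiment sees nothing.

We conjecture that the same one-bin experiment is extremal for every $z>0$. We have proved this only for $z\ge5$. At lower significances the minimum of $Z_{\rm A}$ lies between $z\sqrt{\ln2}$ and $Z_*(z)$.
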